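# Color-Blind Fair Hierarchical Clustering at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for fair hierarchical clustering have needed to know which points belong to which protected group. The strongest of them, due to Knittel et al. [2023b], uses this knowledge to repair a given hierarchy for a constant number of disjoint groups, raising Dasgupta's cost by a factor $O(\log^2 n)$. We show that the knowledge is unnecessary. Our near-linear-time algorithm sees only the input tree. With high probability, every cluster it outputs is within $1\pm\delta$ of proportional for any polynomially many large, overlapping groups fixed in advance. The expected cost rises by a factor $O(\log n\log\log n)$, and we prove that no color-blind algorithm does better, even for two colors. We also show that the price of fairness for $\lambda$ known groups is $\Theta(\log\lambda\log\log n)$, from large constant $\lambda$ up to polynomial $\lambda$. Hiding the groups therefore costs as much as protecting $n$ known ones.

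## 1 Introduction

A hierarchical clustering organizes data into nested clusters, so that one structure can be read at every resolution. When the data describe people or their opinions, the clusters can segregate protected groups. Chierichetti et al. [2017] proposed to prevent this by asking every cluster to reflect the group proportions of the whole dataset. Bera et al. [2019] allowed the groups to overlap, and Ahmadian et al. [2020] brought the constraint to hierarchies.

Knittel et al. [2023b] illustrate the problem with a news archive in which every topic should contain both liberal and conservative articles. Suppose now that nobody has labeled the articles, and that readers will also care about region, ownership, and combinations of traits that the designer never listed. This situation is common, since protected attributes are often missing or private [Hashimoto et al., 2018], and fairness for a few listed groups does not imply fairness for their intersections [Kearns et al., 2018]. Simply ignoring the attributes fails, because the remaining data are correlated with them [Dwork et al., 2012]. We ask whether an algorithm can guarantee fairness without them, and at what price.

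We measure quality by the cost function of Dasgupta [2016], which has an $O(\sqrt{\log n})$-approximation when fairness is not required [Charikar and Chatziafratis, 2017]. Ahmadian et al. [2020] gave an exactly fair $n^{5/6}\,\mathrm{polylog}(n)$-approximation for two equally common colors. Knittel et al. [2023a] relaxed the fairness constraint and reduced the exponent to any positive constant. Knittel et al. [2023b] then lost only $O(\log^2 n)$ against a given unfair hierarchy, with a fairness interval that widens at each level of the recursion. All three compare against the unconstrained optimum, as we do, and all three read the colors.

The closest work on unknown colors is the stochastic model of Knittel et al. [2023a]. There the colors are random, and each individual point's color probabilities must already lie within the fairness bounds. This excludes data in which color follows similarity. For flat clustering, Esmaeili et al. [2020] assume known membership probabilities, and Duppala et al. [2024] assume labels with bounded noise. We assume no information about membership, and our groups may depend arbitrarily on the similarities.

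### 1.1 Our Contributions

We determine the price of fairness both with and without access to the groups.

**Theorem 1 (High-Level).** *Fix a small constant slack $\delta$, and consider groups that each hold a constant fraction of the $n$ points.*

1. *An algorithm that sees neither groups nor similarities can, in expected time $O(n\log n)$, make any hierarchy fair with high probability for any $\mathrm{poly}(n)$ groups fixed in advance. The expected cost grows by a factor $O(\log n\log\log n)$, and no single pair's cost grows by more than $O(\log^{3/2}n)$.*
2. *Among color-blind algorithms, the first factor is optimal and the second is optimal up to $O((\log\log n)^2)$. This holds even for two colors and unlimited running time.*
3. *When $\lambda$ groups are given, the optimal factor for cost is $\Theta(\log\lambda\log\log n)$, for every $\lambda$ between a sufficiently large constant and $\mathrm{poly}(n)$.*

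The table compares the guarantees. Here $\gamma$ is the approximation factor of the input hierarchy.

| | Reads colors | Groups | Fairness | Approximation |
|---|---|---|---|---|
| Ahmadian et al. [2020] | yes | 2, equal | exact | $n^{5/6}\,\mathrm{polylog}(n)$ |
| Knittel et al. [2023a] | yes | $O(1)$, disjoint | approximate | $n^{c}\,\mathrm{polylog}(n)$, any $c>0$ |
| Knittel et al. [2023b] | yes | $O(1)$, disjoint | loosens with depth | $O(\gamma\log^2 n)$ |
| Theorem 2 | **no** | $\mathrm{poly}(n)$, overlapping | $1\pm\delta$ | $O(\gamma\log n\log\log n)$ |
| Theorem 3 | yes | $\lambda$, overlapping | $1\pm\delta$ | $O(\gamma\log(2\lambda)\log\log n)$ |

Our lower bounds use no complexity assumption, and they also match the algorithms' dependence on $\delta$.

The idea of cutting a tree apart and folding the parts together is due to Knittel et al. [2023a,b]. They fold repeatedly, guided by the colors, and accumulate error each time. We fold once, at random, so that a cluster at any depth is a union of independent, unbiased samples. The sampling step is related to systematic sampling [Madow, 1949] and nested scrambling [Owen, 1995]. Our lower bound shows that proportions must stabilize along a hierarchy, and then uses incompatible cluster sizes to make stability expensive. A qualitative form of this idea appears in work on Lipschitz equivalence of Cantor sets [Cooper and Pignataro, 1988; Falconer and Marsh, 1992].

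## 2 Preliminaries

Logarithms are in base 2, and the input has $n\ge16$ points.

### 2.1 The Vanilla Problem

The input is a complete graph $G=(V,E,w)$ with nonnegative similarities $w$. A *hierarchy* $T$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. We identify each node with its *cluster*, the set of leaves below it. For $x\ne y$, let $n_T(x,y)$ be the size of the smallest cluster containing both points.

**Definition 1 (Dasgupta [2016]).** The *cost* of $T$ is
$$\mathrm{cost}(T)=\sum_{\{x,y\}\in E}w(x,y)\,n_T(x,y).$$
Its minimum over all hierarchies is $\mathrm{OPT}$.

When $T$ is transformed into $T'$, the *stretch* of a pair is $n_{T'}(x,y)/n_T(x,y)$. A bound on the expected stretch of every pair bounds the expected increase in cost for every $w$. The *star* on a set is the hierarchy in which all points are children of the root.

### 2.2 Fairness and Blindness Constraints

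A *group* is any set $S\subseteq V$. Its *density* in a cluster $C$ is $|S\cap C|/|C|$. When no cluster is named, we mean its density in $V$.

**Definition 2.** A hierarchy is *$\delta$-fair* for $S$ if every non-singleton cluster $C$ satisfies
$$(1-\delta)\frac{|S|}{n}\le\frac{|S\cap C|}{|C|}\le(1+\delta)\frac{|S|}{n},$$
and no node has both leaf and non-leaf children.

If the groups are color classes, this is the definition of Knittel et al. [2023a,b] with bounds equal to $1\pm\delta$ times the true proportions. An algorithm is *color-blind* if the groups are not part of its input. The groups may depend on $G$ and $T$, but not on the algorithm's random choices.

### 2.3 Tree Operators

We need one randomized operator. Fix a left-to-right order of the leaves of $T$, so that every cluster is an interval. For $b\ge1$, the *$b$-blocks* are the maximal clusters of size at most $b$. They partition $V$.

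**Definition 3.** Let $P$ be a union of $b$-blocks. The operator $\mathrm{spin}(P,q,s,b)$ places the points of $P$, in order, on consecutive unit segments of a circle of circumference $\Lambda=\max(|P|,s)$. Starting at a uniformly random position, it cuts the circle into $q$ equal half-open arcs. It returns $q$ parts, where part $i$ is the union of the blocks whose midpoints lie in arc $i$. Parts may be empty.

**Lemma 1.** *The operator $\mathrm{spin}(P,q,s,b)$ has the following properties.*

* *(a) Each $x\in P$ lies in any given part with probability $1/q$.*
* *(b) Points $x,y\in P$ are separated with probability at most $q\,n_T(x,y)/\Lambda$. They are never separated if $n_T(x,y)\le b$.*
* *(c) If $|P|\ge s$, every part has size within $b$ of $|P|/q$. If also $q=2$, the expected size of a given part, conditioned on its containing a given point, is within $b^2/(2s)$ of $|P|/2$.*

All proofs are in Appendix B.

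## 3 Main Algorithm

We now state the color-blind guarantee in full.

**Theorem 2.** *Let $\delta,\rho\in(0,1]$, $\lambda\ge1$, and $k=\lceil C_0\,\delta^{-2}\rho^{-1}\log(n\lambda)\rceil$, where $C_0$ is a sufficiently large absolute constant. Given only $T$, $k$ and $\delta$, the algorithm $\mathrm{BlindFold}$ runs in expected time $O(n\log n)$ and returns a hierarchy $T'$ such that:*

1. *Every pair has expected stretch $O(k\log\log n)$. If $T$ is a $\gamma$-approximation for cost, then $T'$ is an $O(\gamma k\log\log n)$-approximation in expectation.*
2. *Every pair always has stretch at most $2k\sqrt{\log n}$.*
3. *For any fixed $\lambda$ groups of density at least $\rho$, $T'$ is $\delta$-fair for all of them with probability at least $1-1/n$.*
4. *Every non-singleton cluster at depth $j$ has size $(1\pm\delta/3)\,n/2^j$.*

### 3.1 Splitting and Folding

We cut the data into $k$ *strands* and halve each strand repeatedly into *pieces*. A binary string serves as the address of one piece in each strand. Pieces with the same address are folded into one cluster.

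> **Algorithm 1:** $\mathrm{Fold}(T,k)$, for $n\ge2k$. All spins use fresh randomness.
>
> 1. Set $D=\lfloor\log(n/k)\rfloor$, $s_j=n/(k2^j)$ and $b_j=\max(1,s_j/\sqrt D)$.
> 2. Let $(P^1_\emptyset,\dots,P^k_\emptyset)=\mathrm{spin}(V,k,s_0,b_0)$ be the strands.
> 3. For $j=0,\dots,D-1$, each $v\in\{0,1\}^j$ and each $i\in[k]$, let $(P^i_{v0},P^i_{v1})=\mathrm{spin}(P^i_v,2,s_j,b_j)$.
> 4. Return the sets $C_v=\bigcup_iP^i_v$ for all strings $v$ of length at most $D$.

Each call is valid because $b_j$ is nonincreasing. The number $s_j$ is the intended size of a piece at level $j$, and $1\le s_D<2$. Call $v$ *$(S,\tau)$-accurate* if
$$\bigl|\,|S\cap C_v|-2^{-|v|}|S|\,\bigr|\le\tau\,2^{-|v|}|S|.$$

> **Algorithm 2:** $\mathrm{BlindFold}(T,k,\delta)$
>
> 1. If $n<2k$, return the star.
> 2. Repeat $\mathrm{Fold}(T,k)$ until every string is $(V,\delta/3)$-accurate.
> 3. Return the hierarchy whose clusters are the sets $C_v$ and the singletons.

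The test in step 2 looks only at cluster sizes.

We first bound the stretch. A close pair is protected by its block at high levels and is cheap to separate at low levels. Only $O(\log D)$ levels lie in between.

**Lemma 2.** *In $\mathrm{Fold}(T,k)$, let $J$ be the length of the longest $v$ with $x,y\in C_v$. Then $s_J\le\sqrt D\,n_T(x,y)$ always, and $\mathbb E[s_J]\le(4+2\log D)\,n_T(x,y)$.*

### 3.2 Fairness Without Colors

Each halving errs by about a $1/\sqrt D$ fraction of the intended size. These errors behave like a random walk, so a piece rarely grows far beyond its intended size.

**Lemma 3.** *Fix the strands, a point $x$ and a string $v\in\{0,1\}^D$. Let $s_jW_j$ be the size of the level-$j$ piece containing $x$, and let $W^*=\max_jW_j$. For all $z\ge0$,*
$$\Pr[W^*\ge z\mid x\in C_v]\le e^{25-z}.$$

Given the strands, $|S\cap C_v|$ is a sum of $k$ independent terms, and its mean is exactly $2^{-|v|}|S|$. Lemma 3 gives these terms light tails, so the sum concentrates at a rate that does not depend on the depth. Call a point $x$ *$(S,\tau)$-safe* if $v0$ and $v1$ are both $(S,\tau)$-accurate whenever $|v|<D$ and $x\in C_v$.

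**Lemma 4.** *There are absolute constants $A,c>0$ such that the following holds. If $S$ has density at least $\rho$ and $\tau\in(0,1]$, then any fixed point is $(S,\tau)$-safe with probability at least $1-Ae^{-c\tau^2\rho k}$.*

Theorem 2 follows from Lemma 2 and a union bound over the points and groups.

### 3.3 Using the Colors When They Are Known

The union bound over points is the only source of the $\log n$ in $k$. An algorithm that knows the groups can avoid it by detecting failures and retrying locally with more strands. Let $k=\lceil C_0\,\delta^{-2}\rho^{-1}\log(2\lambda)\rceil$, $k_i=4^ik$ and $\tau_i=2^{-i}\delta/12$.

> **Algorithm 3:** $\mathrm{AwareFold}(U,i)$, first called with $U=V$ and $i=0$.
>
> 1. If $|U|<2k_i$, return the star on $U$.
> 2. Run $\mathrm{Fold}$ with $k_i$ strands on the restriction of $T$ to $U$. Call $v$ *good* if it is $(U,\tau_i)$-accurate and $(S\cap U,\tau_i)$-accurate for every group $S$.
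> 3. Keep the empty string, and process each kept string $v$ as follows.
>    * If $|v|=D$, make $C_v$ a star.
>    * Otherwise, if $v0$ and $v1$ are good, keep them and make $C_{v0},C_{v1}$ the children of $C_v$.
>    * Otherwise, build the subtree on $C_v$ by $\mathrm{AwareFold}(C_v,i+1)$.

**Theorem 3.** *Given $T$, $\delta\in(0,1]$, and $\lambda$ groups of density at least $\rho$, $\mathrm{AwareFold}$ runs in expected time $O(\lambda n\log n)$. Its output is always $\delta$-fair for all the groups, and every pair has expected stretch $O(\delta^{-2}\rho^{-1}\log(2\lambda)\log\log n)$.*

## 4 Lower Bounds

Call a distribution over hierarchies *blindly $\delta$-fair* if, for every single group of density in $[1/3,2/3]$, a sample is $\delta$-fair with probability at least $1/2$. The distribution may depend arbitrarily on $G$ and $T$.

**Theorem 4.** *There are absolute constants $c,\delta_0>0$ such that each of the following holds for infinitely many $n$ and all $\delta\in[1/\log n,\delta_0]$.*

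1. *There is a graph on which a sample from any blindly $\delta$-fair distribution costs at least $c\,\delta^{-2}\log n\log\log n\cdot\mathrm{OPT}$, with probability at least $1/3$.*
2. *On the same graph, for every $\lambda\in[\delta^{-10},n^{\sqrt{\log n}}]$, there are at most $\lambda$ groups of density at least $1/3$ such that every hierarchy that is $\delta$-fair for them costs at least $c\,\delta^{-2}\log\lambda\log\log n\cdot\mathrm{OPT}$.*
3. *There is a hierarchy $T$ such that a sample from any blindly $\delta$-fair distribution stretches some pair by at least $c\,\delta^{-2}\log^{3/2}n/(\log\log n)^2$, with probability at least $1/3$.*

The hard instances consist of many unrelated populations, which we call *strata*. Fairness forces a typical cluster to mix many strata, and their shares can barely change from one scale to the next. Each stratum splits cheaply only at certain sizes, and different strata have incompatible sizes. Keeping a share steady then requires $\Omega(\log\log n)$ extra cuts in its stratum.

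### 4.1 The Construction

Let $\ell$ be a sufficiently large integer, $m=2^\ell$ and $B=m^{10}$. There are $M$ strata, where $2^{3m}\le M\le B^m$. Stratum $a$ has offsets $\theta_{a,1},\dots,\theta_{a,m}\in[0,1)$. We choose $M$ and the offsets in Section 4.2.

Set $u_{a,0}=1$. For $t\in[m]$, let $u_{a,t}$ be the least multiple of $m^8u_{a,t-1}$ that is at least $2^{\theta_{a,t}}B^t$. Induction gives $u_{a,t}\le(2^{\theta_{a,t}}+3/m^2)B^t$, and hence
$$B^t\le u_{a,t}\le3B^t,\qquad 0\le\log u_{a,t}-10\ell t-\theta_{a,t}\le5/m^2.\tag{1}$$
The *units* of stratum $a$ are the numbers $2^iu_{a,t}$ with $0\le i\le8\ell$ and $0\le t\le m$. In increasing order, each unit divides the next, with quotient at most $3m^2$.

Stratum $V_a$ is a row of $m^8u_{a,m}$ points. For each unit $u$, divide the row into consecutive *cells* of size $u$. Let $T$ be the hierarchy whose clusters are $V=\bigcup_aV_a$ and all the cells, and define
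$$w(x,y)=\sum_{\text{cells }Q\ni x,y}|Q|^{-2}.$$
Then $\log n=\Theta(m\ell)$, $\log\log n=\Theta(\ell)$ and $|V_a|\le3n/M$. The weight contributed by a cell $Q$ costs at most $|Q|/2$ in $T$, so
$$\mathrm{OPT}\le\mathrm{cost}(T)\le5nm\ell.\tag{2}$$

Now let $T'$ be any hierarchy on $V$. For a scale $s\ge1$, let $C_s(x)$ be the largest cluster of $T'$ that contains $x$ and has at most $s$ points. These clusters partition $V$. We use the following terms.

* The *fragment* of $x\in V_a$ at scale $s$ is $F_s(x)=C_s(x)\cap V_a$. Its *share* is $|F_s(x)|/|C_s(x)|$.
* The clusters $C_B(x)$ are the *base clusters*.
* A point is *$N$-light* if its share at scale $B$ is at most $1/N$.
* $T'$ is *$N$-mixed* if at least half of the points are $N$-light.
* $T'$ is *moderate* if $\mathrm{cost}(T')\le m^6n$.

Write $\partial(F)$ for the total weight of edges leaving $F$, and $\|z\|$ for the distance from a real number $z$ to the nearest integer. Part (b) of the next lemma is the decomposition of cost by scales used by Charikar and Chatziafratis [2017].

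**Lemma 5.**

* *(a) For $F\subseteq V_a$, we have $\partial(F)\ge\frac12\sum_u\bigl\||F|/u\bigr\|$, where $u$ ranges over the units of $a$.*
* *(b) $\displaystyle\sum_{s=1,2,4,\dots}\ \sum_{x\in V}\frac{s\,\partial(F_s(x))}{|F_s(x)|}\le4\,\mathrm{cost}(T')$.*
* *(c) If $T'$ is moderate and $s\le m^7B^m$ is a power of two, there are at most $48m^8n/s$ fragments at scale $s$. In particular, at most $48n/m^2$ base clusters are singletons.*

### 4.2 Mixing Is Expensive

Let $\eta=1/\lfloor\sqrt{m/\ell}/128\rfloor$. We first show that a typical share changes by a factor of only about $2^{\eta}$ between scales. The reason is that changes in shares consume entropy, and a moderate hierarchy has only $O(\ell)$ entropy to spend.

**Lemma 6.** *Let $T'$ be moderate and let $\sigma\in[1,m^7]$ be a power of two. For $t\in[m]$, let $f_t(x)$ be the share of $x$ at scale $\sigma B^t$.*

* *(a) At most $n/16$ of the $N$-light points have $\max_tf_t(x)>16/N$.*
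* *(b) At most $n/16$ points have $\sum_{t<m}|\log f_{t+1}(x)-\log f_t(x)|>\eta m$.*

Next we make the strata incompatible. A set $Z\subseteq\mathbb R/\mathbb Z$ will describe the fragment sizes that are cheap to cut out. Stratum $a$ *fits* a sequence $\phi\in\mathbb R^m$ if there is $z\in\mathbb R^m$ with $\sum_{t<m}|z_{t+1}-z_t|\le\eta m$ and
$$z_t+\phi_t-\log u_{a,t}\in Z\pmod 1\quad\text{for at least }m/2\text{ indices }t.$$

**Lemma 7.** *Suppose the $3\eta$-neighborhood of $Z$ has measure at most $\mu\le2^{-24}$. Let $M=\lfloor\mu^{-m/8}\rfloor$ and $h=\lceil9\ell/\log(1/\mu)\rceil$. The offsets can be chosen so that fewer than $h$ strata fit any one sequence.*

We apply Lemma 7 in two ways.

**The cost instance.** Let $r=\lfloor\ell/4\rfloor$. Let $Z$ consist of the values $\log y$, where $y=(1.\beta_1\beta_2\dots)_2$ has $\beta_i\ne\beta_{i+1}$ for at most $r/4$ indices $i\in[r]$. By Hoeffding's inequality, these $y$ fill at most $2^{r+1}e^{-r/8}$ intervals of length $2^{-r-1}$. Taking logarithms at most doubles these lengths, and $6\eta\le2^{-r}$, so we may take $\mu=4e^{-r/8}$. Then $\log(1/\mu)\ge\ell/25$, which gives $h\le225$. Also $\log M=\Theta(\log n)$.

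**The stretch instance.** Let $\kappa^*=\lfloor2^{-24}/(6\eta)\rfloor$ and $Z=\{\log1,\log2,\dots,\log\kappa^*\}\bmod1$. We may take $\mu=2^{-24}$, so that $M=2^{3m}$ and $h\le\ell$.

**Lemma 8.** *Let $16h\le N\le m^4$, and suppose that $T'$ is $N$-mixed or is not moderate. In the cost instance, $\mathrm{cost}(T')=\Omega(N\ell)\,\mathrm{cost}(T)$. In the stretch instance, some pair has stretch $\Omega(N\sqrt{m/\ell})$.*

### 4.3 Fairness Forces Mixing

It remains to show that a cluster dominated by few strata can be exposed as unfair.

**Lemma 9.** *In either instance, let $\delta$ and $\lambda$ be as in Theorem 4.*

* *(a) Let $S$ contain each whole stratum independently with probability $1/2$. Its density is within $\delta/8$ of $1/2$ with probability at least $1-1/n$. For some $N=\Theta(\delta^{-2}\log M)$, any fixed moderate hierarchy that is not $N$-mixed is $\delta$-fair for $S$ with probability at most $2/n$.*
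* *(b) For some $N=\Theta(\delta^{-2}\log\lambda)$, there are at most $\lambda$ groups of density at least $1/3$ such that every moderate hierarchy that is $\delta$-fair for them is $N$-mixed.*

Theorem 4 follows from Lemmas 8 and 9. Theorem 1 is Theorems 2–4 with constant $\delta$ and $\rho$.

## A Limitations

The color-blind guarantee covers only groups that are independent of the algorithm's random choices. Some such restriction is necessary, since one could otherwise declare an output cluster to be a group. The upper bounds grow as $1/\rho$, so they are weak for very rare groups, and we prove optimality only for constant $\rho$. We do not address exact fairness.

The lower bounds hold for infinitely many $n$ and sufficiently small $\delta$. They compare against the unconstrained optimum, and so do not determine how well the best fair hierarchy can be approximated. The bound for known groups needs $\lambda\ge\delta^{-10}$. A gap of $(\log\log n)^2$ remains for worst-case stretch. We have not optimized the constants or run experiments.

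## B Proofs

### B.1 The Algorithms

**Proof of Lemma 1.** Part (a) holds because the starting position is uniform.

For (b), if $n_T(x,y)\le b$ then the two points share a block. Otherwise, both of their blocks lie inside the smallest cluster containing $x$ and $y$. The two midpoints therefore lie in a segment of length at most $n_T(x,y)$. Separation requires one of the $q$ cut points to land in this segment, and each cut point is uniform.

For (c), the blocks tile the circle. Let $g(\alpha)$ be the signed displacement from position $\alpha$ to the nearest block boundary, so $|g|\le b/2$. The part belonging to the arc $[\alpha,\alpha+\Lambda/q)$ has size
$$\Lambda/q+g(\alpha+\Lambda/q)-g(\alpha),$$
which proves the first claim. The function $g$ integrates to zero over each block and has an antiderivative with values in $[-b^2/8,0]$. Its average over any half-circle is thus at most $b^2/(4\Lambda)$ in absolute value. When $q=2$, conditioning on the part containing a given point makes each of $\alpha$ and $\alpha+\Lambda/2$ uniform on a half-circle. The second claim follows because $\Lambda\ge s$. ∎

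**Proof of Lemma 2.** Put $d=n_T(x,y)\ge2$. Let $I$ be the level of the first spin that separates $x$ from $y$, counting step 2 as level $0$. Set $I=D$ if there is no such spin. Then $J\ge I$, so $s_J\le s_I$.

If $I=D$, then $s_I<2\le d$. If $I<D$, Lemma 1(b) gives $d>b_I\ge s_I/\sqrt D$. This proves the first claim.

Lemma 1(b) also gives $\Pr[I=j]\le3d/s_j$ for $j<D$. At most $1+\frac12\log D$ levels have $d<s_j<d\sqrt D$, and each contributes at most $3d$ to $\mathbb E[s_I]$. The outcomes with $s_I\le d$ contribute at most $d$ in total. ∎

**Proof of Lemma 3.** Let $\epsilon_j=b_j/s_j\le1$. Since $s_j\ge2^{D-j}$,
$$\sum_{j<D}\epsilon_j^2\le\sum_{j<D}(1/D+s_j^{-2})\le4/3.$$
By Lemma 1(a), $x$ follows each bit of $v$ with probability $1/2$, whatever has happened before. Given the past, conditioning on $x\in C_v$ therefore affects the next spin only by requiring $x$ to land in the prescribed part. We work under this conditioning.

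Let $\Phi(z)=\cosh(\max(z-2,0))$. We claim that
$$\mathbb E[\Phi(W_{j+1})\mid\text{past}]\le(1+16\epsilon_j^2)\,\Phi(W_j).$$
If $W_j<1$, then $W_{j+1}\le2W_j<2$ and both values of $\Phi$ are $1$. If $W_j\ge1$, Lemma 1(c) shows that $\Delta=W_{j+1}-W_j$ satisfies $|\Delta|\le2\epsilon_j\le2$ and $|\mathbb E[\Delta\mid\text{past}]|\le\epsilon_j^2$. The derivative $\Phi'$ is continuous, $|\Phi'|\le\Phi$, and $\Phi''\le\Phi$ away from the point $2$. Taylor's theorem gives
$$\Phi(z+\Delta)\le\Phi(z)+\Phi'(z)\Delta+\tfrac{e^2}{2}\Phi(z)\Delta^2.$$
The claim follows since $1+2e^2<16$.

Thus $\Phi(W_j)/\prod_{i<j}(1+16\epsilon_i^2)$ is a nonnegative supermartingale. It starts at $1$, because Lemma 1(c) gives $W_0\le2$. The products are at most $e^{22}$, and $\Phi(z)\ge e^{z-3}$. The maximal inequality for nonnegative supermartingales finishes the proof. ∎

**Proof of Lemma 4.** We may assume that $S$ has density exactly $\rho$. Fix the strands, and write $X^i_v=|S\cap P^i_v|/s_{|v|}$. Then $\sum_iX^i_\emptyset=\rho k$, and $v$ is accurate exactly when $|\sum_i(X^i_v-X^i_\emptyset)|\le\tau\rho k$.

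Fix $v\in\{0,1\}^D$, with prefixes $v_0,\dots,v_D$. By Lemma 1(a), the sequences $(X^i_{v_j})_j$ are martingales, and they are independent across $i$.

Consider one strand, and put $X=X^i_v$ and $W=|P^i_v|/s_D\ge X$. Lemma 3 gives an absolute constant $A_1\ge1$ such that
$$\mathbb E[X^2e^{X/2}]\le\mathbb E[XWe^{W/2}]=\sum_{y\in S\cap P^i_\emptyset}\frac{\Pr[y\in C_v]}{s_D}\,\mathbb E[We^{W/2}\mid y\in C_v]\le A_1\mathbb E X.$$
For $|\nu|\le1/2$, we have $e^{\nu X}\le1+\nu X+\frac{\nu^2}2X^2e^{X/2}$. Hence
$$\mathbb E\,e^{\nu(X-\mathbb EX)}\le\exp(A_1\nu^2\,\mathbb EX/2).\tag{3}$$

Let the given point $x$ lie in strand $i_0$, and condition on $x\in C_v$. This does not affect the other strands. The martingale $Y_j=\sum_{i\ne i_0}(X^i_{v_j}-X^i_\emptyset)$ satisfies $\mathbb E\,e^{\nu Y_D}\le\exp(A_1\nu^2\rho k/2)$ by (3). Doob's inequality with $\nu=\pm\tau/(6A_1)$ yields
$$\Pr\bigl[\max_j|Y_j|>\tau\rho k/6\bigr]\le2\exp\bigl(-\tau^2\rho k/(72A_1)\bigr).$$
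By Lemma 3, the event $W^*>\tau\rho k/4$ for $x$ has probability at most $e^{25-\tau\rho k/4}$.

Suppose neither event occurs. The sibling $v'$ of $v_{j+1}$ has $X^i_{v'}=2X^i_{v_j}-X^i_{v_{j+1}}$. At either child of $v_j$, the strands other than $i_0$ therefore deviate by at most $3\cdot\tau\rho k/6$ in total. Strand $i_0$ deviates by at most $2W^*\le\tau\rho k/2$. So both children of every $v_j$ with $j<D$ are accurate, and $x$ is safe. Averaging over $v$ and the strands proves the lemma. ∎

**Proof of Theorem 2.** If $n<2k$, the star has all four properties. Otherwise, apply Lemma 4 with $\tau=\delta/3$ to every point, for $V$ and for each of the $\lambda$ groups. For large $C_0$, one run of $\mathrm{Fold}$ makes every point safe for all these sets with probability at least $1-1/(2n)$. In that event, induction on $|v|$ shows that every $C_v$ is nonempty and that every $v$ is accurate for all these sets.

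In particular, a run is accepted with probability at least $1/2$. Conditioning on acceptance thus at most doubles any probability or nonnegative expectation.

Property 4 is the acceptance test. It implies that each $C_v$ has at least $2k/3\ge2$ points, so leaves are attached only to the sets $C_v$ with $|v|=D$. It also implies $n_{T'}(x,y)\le2ks_J$, so Lemma 2 gives properties 1 and 2.

With probability at least $1-1/n$, every string of the accepted run is accurate for every group. The density of a group in $C_v$, divided by its density in $V$, then lies in
$$\left[\frac{1-\delta/3}{1+\delta/3},\ \frac{1+\delta/3}{1-\delta/3}\right]\subseteq[1-\delta,1+\delta].$$
This is property 3.

At each level, finding the blocks and performing all spins takes $O(n)$ time, counting a uniform draw as one step. There are at most $\log n$ levels and at most two runs in expectation. ∎

**Proof of Theorem 3.** Call $i$ the *stage* of a call. The recursion ends because $k_i$ grows. Every kept set has at least two points, so leaves are attached only in stars.

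A kept string at stage $i$ changes each density, relative to $U$, by a factor between $e^{-3\tau_i}$ and $e^{3\tau_i}$. Since $\sum_i3\tau_i=\delta/2$, the total factor lies in $[e^{-\delta/2},e^{\delta/2}]\subseteq[1-\delta/2,1+\delta]$. So the output is fair, and every group has density at least $\rho/2$ in every call.

A point passes to the next stage only if it is unsafe for $U$ or for some $S\cap U$. We have $\tau_i^2k_i=\delta^2k/144$ at every stage. By Lemma 4, the conditional probability of passing is at most
$$(\lambda+1)Ae^{-c\delta^2\rho k/288}\le1/8$$
for large $C_0$. A given point thus reaches stage $i$ with probability at most $8^{-i}$.

Consider the last call whose set contains both $x$ and $y$, and let $i$ be its stage. If it stops at step 1, then $n_{T'}(x,y)<2k_i$. Otherwise, the longest string containing both points is kept, and $n_{T'}(x,y)\le2k_is_J$ for that call. We bound this quantity by its sum over all calls containing both points. Restricting $T$ does not increase $n_T(x,y)$, so Lemma 2 gives
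$$\mathbb E[n_{T'}(x,y)]\le\sum_i8^{-i}\,O(4^ik\log\log n)\,n_T(x,y)=O(k\log\log n)\,n_T(x,y).$$

A call takes $O(\lambda|U|\log n)$ time, including the time to restrict the tree to each kept set. The calls at stage $i$ have expected total size at most $8^{-i}n$, which gives the running time. ∎

### B.2 The Lower Bounds

**Proof of Lemma 5.** (a) For a cell $Q$, put $p_Q=|F\cap Q|/|Q|$. Then
$$\partial(F)=\sum_Qp_Q(1-p_Q)\ge\tfrac12\sum_Q\|p_Q\|.$$
The values $p_Q$ over the cells of size $u$ sum to $|F|/u$, and $\|\cdot\|$ is subadditive.

(b) The inner sum equals $s\sum_F\partial(F)$, taken over the fragments at scale $s$. An edge of positive weight lies inside one stratum, so it joins different fragments exactly when $n_{T'}(x,y)>s$. It is then counted twice. The powers of two below $n_{T'}(x,y)$ sum to at most $2n_{T'}(x,y)$.

(c) A fragment $F\subseteq V_a$ has $|F|\le s\le|V_a|/2$. The least unit $u\ge2|F|$ satisfies $u\le6m^2|F|$. By (a), $\partial(F)\ge|F|/(2u)\ge1/(12m^2)$. By (b), $\sum_F\partial(F)\le4m^6n/s$, and the count follows. For the last claim, take $s=B$. ∎

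**Proof of Lemma 6.** (a) Fix a stratum $a$. Among the clusters at scales $\sigma B^t$, take the maximal ones in which $V_a$ has density above $16/N$. They are disjoint, and they cover every point of $V_a$ with $\max_tf_t>16/N$. Each such cluster $C$ is a union of base clusters, and the light points of $V_a$ form at most a $1/N$ fraction of any base cluster. So $C$ contains at most $|C|/N<|C\cap V_a|/16$ light points of $V_a$. Sum over $C$ and $a$.

(b) Let $x$ be uniform in $V$, and put $Y_t=\ln f_t(x)-\ln f_{t+1}(x)$. Condition on the cluster of $x$ at scale $\sigma B^t$. The mean of $f_{t+1}/f_t$ is then the total share, at the next scale, of the strata present in that cluster. Hence $\mathbb E\,e^{-Y_t}\le1$. By Jensen's inequality and Lemma 5(c),
$$\sum_{t<m}\mathbb EY_t\le\mathbb E\ln(1/f_m)\le\ln\mathbb E[1/f_m]\le\ln(48m^8)\le6\ell.$$
Here we used that each fragment at scale $s$ contributes at most $s/n$ to the mean reciprocal share.

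The function $\psi(y)=e^{-y}-1+y$ therefore satisfies $\sum_t\mathbb E\,\psi(Y_t)\le6\ell$. Since $\psi(y)\ge\min(y^2,|y|)/3$, we have $|y|\le\sqrt{3\psi(y)}+3\psi(y)$. Cauchy–Schwarz gives
$$\sum_{t<m}\mathbb E|Y_t|\le\sqrt{18m\ell}+18\ell\le5\sqrt{m\ell}.$$
With base-2 logarithms the bound is at most $8\sqrt{m\ell}\le\eta m/16$. Apply Markov's inequality. ∎

**Proof of Lemma 7.** Choose all offsets independently and uniformly. Suppose $a$ fits $\phi$ with witness $z$. Round both sequences down to multiples of $\eta$, obtaining $\tilde\phi$ and $\tilde z$. Then:

* $\sum_t|\tilde z_{t+1}-\tilde z_t|\le2\eta m$;
* by (1), $\tilde z_t+\tilde\phi_t-\theta_{a,t}$ is within $3\eta$ of $Z$, modulo $1$, for at least $m/2$ indices.

For fixed $\tilde\phi$, let $\mathcal E_a$ be the event that some $\tilde z\in(\eta\mathbb Z)^m$ has these two properties.

Recall that $1/\eta$ is an integer and is at most $m$. Modulo $1$, there are at most $m\le2^m$ choices for $\tilde z_1$. The increments of $\tilde z/\eta$ form an integer vector of $\ell_1$-norm at most $2m$, which leaves at most $2^{m-1}\binom{3m-1}{m-1}\le2^{4m}$ choices. There are at most $2^m$ index sets. Thus
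$$\Pr[\mathcal E_a]\le2^{6m}\mu^{m/2}\le\mu^{m/4}.$$

These events are independent across strata, and there are at most $2^{\ell m}$ choices of $\tilde\phi$ modulo $1$. The probability that $h$ strata fit a common sequence is therefore at most
$$2^{\ell m}M^h\mu^{hm/4}\le2^{\ell m}\mu^{hm/8}\le2^{-\ell m/8}<1.\qquad∎$$

**Proof of Lemma 8.** If $T'$ is not moderate, (2) gives $\mathrm{cost}(T')/\mathrm{cost}(T)\ge m^5/(5\ell)$. Some pair has at least this stretch, and both conclusions follow from $N\le m^4$. So assume that $T'$ is moderate and $N$-mixed.

Fix a power of two $\sigma\in[1,m^7]$. For $x\in V_a$, let $\kappa_t(x)=|F_{\sigma B^t}(x)|/u_{a,t}$. Call $x$ *strained* if:

* $f_t(x)\le16/N$ for all $t\in[m]$; and
* $\log\kappa_t(x)\notin Z\pmod1$ for more than $m/2$ indices $t$.

We claim that at least $n/4$ points are strained. The sequence $\phi_t=\log|C_{\sigma B^t}(x)|$ depends only on the base cluster of $x$. Fewer than $h$ strata fit it, and their light points form at most an $h/N\le1/16$ fraction of that base cluster. From the light points, discard these and the exceptions in Lemma 6. At least $n/2-3n/16\ge n/4$ points remain. For each of them,
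$$\log\kappa_t=\log f_t+\phi_t-\log u_{a,t},$$
the sequence $z_t=\log f_t$ has total variation at most $\eta m$, and $a$ does not fit $\phi$. So each remaining point is strained.

*The cost instance.* Take $\sigma\in[m^6,m^7)$, a strained point $x\in V_a$, and an index $t$ with $\log\kappa_t\notin Z$. Put $s=\sigma B^t$ and $F=F_s(x)$. We show that
$$s\,\partial(F)/|F|\ge Nr/512.\tag{4}$$

If $\kappa_t<2^r$, apply Lemma 5(a) with the single unit $u=2^{r+1}u_{a,t}$. This gives
$$s\,\partial(F)/|F|\ge s/(2u)\ge\sigma/(12\cdot2^r)\ge m^5\ge Nr.$$

Otherwise, write $\kappa_t=2^py$ with $y\in[1,2)$. Since $\kappa_t\le\sigma$, we have $r\le p\le7\ell$. For $i\in[r]$, the number $2^{i-1}y$ equals $|F|$ divided by the unit $2^{p-i+1}u_{a,t}$. It satisfies $\|2^{i-1}y\|\ge1/4$ whenever the digits $\beta_i$ and $\beta_{i+1}$ of $y$ differ. This happens for more than $r/4$ indices, because $\log y\notin Z$. Lemma 5(a) gives $\partial(F)\ge r/32$. Also $s/|F|\ge1/f_t\ge N/16$, which proves (4).

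There are $\ell$ choices of $\sigma$, and distinct pairs $(\sigma,t)$ give distinct scales. By Lemma 5(b),
$$4\,\mathrm{cost}(T')\ge\ell\cdot\frac n4\cdot\frac m2\cdot\frac{Nr}{512}.$$
Together with (2), this gives $\mathrm{cost}(T')=\Omega(N\ell)\,\mathrm{cost}(T)$.

*The stretch instance.* Let $K\ge1$ be the largest stretch. We are done if $K>m^5$. Otherwise, choose a power of two $\sigma\in[3K,6K)$. Two points in a cell of size $u_{a,t}$ have $n_{T'}\le3KB^t\le\sigma B^t$, so the cell lies in one cluster at scale $\sigma B^t$. Every $\kappa_t(x)$ is therefore a positive integer.

A strained point has $\kappa_t\le16\sigma/N\le96K/N$ for all $t$. By the definition of $Z$, it also has $\kappa_t>\kappa^*$ for some $t$. Hence $K\ge N\kappa^*/96=\Omega(N\sqrt{m/\ell})$. ∎

**Proof of Lemma 9.** Both parts use the following moment bounds. If $\xi$ is a vector of 4-wise independent uniform signs, then $\mathbb E\langle\xi,d\rangle^2=\|d\|_2^2$ and $\mathbb E\langle\xi,d\rangle^4\le3\|d\|_2^4$.

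(a) We have $\sum_a(|V_a|/n)^2\le3/M$. By Hoeffding's inequality, the density of $S$ differs from $1/2$ by more than $\delta/8$ with probability at most $2e^{-\delta^2M/96}\le1/n$.

Set $b=\lfloor1/(256\delta^2)\rfloor$, $g=\lfloor(\log M)/8\rfloor$ and $N=gb$. Let $T'$ be moderate and not $N$-mixed. Call a stratum *heavy* in a base cluster if its share exceeds $1/N$. Call a non-singleton base cluster *lopsided* if its heavy strata make up at least a quarter of it. More than $n/2$ points are not light. At most $n/8$ of them lie in singleton base clusters, by Lemma 5(c), and at most $n/4$ lie in the other base clusters that are not lopsided. So the lopsided clusters hold at least $n/8$ points.

Let $\xi_a=1$ if $V_a\subseteq S$, and $\xi_a=-1$ otherwise. In a lopsided cluster with shares $(p_a)$, the density of $S$ is $\frac12+\frac12\sum_a\xi_ap_a$. Following Montgomery-Smith [1990], divide its fewer than $N$ heavy strata into at most $g$ batches of size at most $b$. By the Paley–Zygmund inequality and symmetry, each batch $I$ satisfies
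$$\sum_{a\in I}\xi_ap_a\ge\frac12\Bigl(\sum_{a\in I}p_a^2\Bigr)^{1/2}\ge\frac1{2\sqrt b}\sum_{a\in I}p_a$$
with probability at least $3/32>1/16$. The other strata contribute a nonnegative amount with probability at least $1/2$. So with probability at least $16^{-g}/2\ge1/(2\sqrt M)$, we have $\sum_a\xi_ap_a\ge1/(8\sqrt b)\ge2\delta$. In that case $S$ has density at least $1/2+\delta$ in the cluster.

A base cluster meets at most $B$ strata. These hold at most $3Bn/M$ points, whose base clusters hold at most $3B^2n/M$ points. We can therefore greedily select at least $M/(24B^2)$ lopsided clusters, no two of which meet a common stratum. Their events are independent, so one of them occurs except with probability
$$\exp\bigl(-\sqrt M/(48B^2)\bigr)\le1/n.$$
Since $1/2+\delta>(1+\delta)(1/2+\delta/8)$, the hierarchy is unfair except with probability $2/n$.

(b) Set $b=\lfloor1/(3072\delta^2)\rfloor$, $g=\lfloor(\log\lambda)/2\rfloor$ and $N=gb/4$. Since $M\ge3gb$, we can greedily distribute the strata into classes indexed by $[g]\times[b]$, each with at most $2n/(gb)$ points.

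Alon et al. [1986] construct a multiset $H\subseteq\{\pm1\}^b$ of size $O(b^2)$ whose uniform distribution has 4-wise independent uniform coordinates. For $\zeta\in\{\pm1\}^g$ and $\xi\in H$, let $R_{\zeta,\xi}$ be the union of the classes $(i,j)$ with $\zeta_i\xi_j=1$. Split $V$ into two nearly equal halves $L_1,L_2$. The groups are all the sets $R_{\zeta,\xi}\cup L_1$ and $R_{\zeta,\xi}\cup L_2$. Each has density at least $1/3$. For small $\delta_0$, their number is at most $2^{g+1}|H|\le\sqrt\lambda\,\delta^{-5}\le\lambda$.

Let $C$ be a non-singleton base cluster of a fair hierarchy. Let $d_{ij}$ be the density of class $(i,j)$ in $C$ minus its density in $V$. The identity $\mathbf 1_R=\mathbf 1_{R\cup L_1}+\mathbf 1_{R\cup L_2}-1$ shows that the densities of $R_{\zeta,\xi}$ in $C$ and in $V$ differ by at most $2\delta$. As $\sum_{i,j}d_{ij}=0$, we get $\sum_{i,j}\zeta_i\xi_jd_{ij}\le4\delta$.

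Maximize over $\zeta$ and then average over $\xi$. By Hölder's inequality and the moment bounds,
$$4\delta\ge\sum_i\mathbb E|\langle\xi,d_i\rangle|\ge\sum_i\|d_i\|_2/\sqrt3\ge\|d\|_1/\sqrt{3b}.$$
Hence $\|d\|_1\le1/8$. If a class has density above $4/(gb)=1/N$ in $C$, then $d_{ij}$ is at least half of that density. Such classes therefore make up at most a quarter of $C$, and all other points of $C$ are light. By Lemma 5(c), at least $\frac34(1-48/m^2)n\ge n/2$ points are light. ∎

**Proof of Theorem 4.** We first check that the values of $N$ from Lemma 9 are allowed in Lemma 8. They are at most $(\log n)^{7/2}\le m^4$. In the cost instance, $N\ge16\cdot225\ge16h$ when $\delta_0$ is small. In the stretch instance we use only Lemma 9(a), where $N\ge\lfloor3m/8\rfloor\ge16h$.

Part 2 follows from Lemmas 8 and 9(b) in the cost instance.

For parts 1 and 3, draw $T'$ from a blindly $\delta$-fair distribution, and independently draw $S$ as in Lemma 9(a). Then $T'$ is fair for $S$ with probability at least $(1-1/n)/2$. Moderate hierarchies that are not $N$-mixed account for at most $2/n$ of this probability. So Lemma 8 applies to $T'$ with probability at least $1/3$.

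In the cost instance, $N=\Theta(\delta^{-2}\log n)$ and $\ell=\Theta(\log\log n)$, which gives part 1. In the stretch instance, $N=\Theta(\delta^{-2}m)$ and $m=\Theta(\log n/\log\log n)$. Some pair then has stretch
$$\Omega\bigl(\delta^{-2}m^{3/2}/\sqrt\ell\bigr)=\Omega\bigl(\delta^{-2}\log^{3/2}n/(\log\log n)^2\bigr),$$
which gives part 3. ∎
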